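\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{The Threshold for Super-Stable Matchings\\ in Random Instances with Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matching is super-stable if it is stable however the ties in the preference lists are broken. Kamiyama characterized the existence of such a matching in the roommates problem by the feasibility of a linear system. We determine how many ties a random instance can have before existence fails. Take complete, independent, uniformly random lists, and tie consecutive entries independently with probability $t$, where $t\sqrt n\to\lambda$. For $n$ roommates, a super-stable matching exists with probability $(e^{-\lambda}+o(1))P_n$, where $P_n$ is the probability that the instance without ties has a stable matching. For $n$ men and $n$ women, the probability converges to the probability that an explicit Poisson process of intervals fails to cover a half-line. The same limits hold when the agents give independent uniform scores from $\{1,\dots,q\}$, with $\lambda=\lim n^{3/2}/(2q)$. For men and women with such scores, we also prove that strong stability has two transitions: strongly stable matchings disappear sharply at $q=\sqrt{2n/\log n}$ and reappear when $q$ has order $n^{3/2}$.
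\end{abstract}

\section{Introduction}

In the stable marriage problem and in its non-bipartite version, the stable roommates problem~\cite{GS62}, a tie often stands for a comparison that an agent has not made. A super-stable matching is one that is stable whatever the outcomes of these comparisons are. Such a matching need not exist, and neither need a strongly stable matching. Irving~\cite{Irv94} gave polynomial-time tests for both notions in the marriage problem, and Irving and Manlove~\cite{IM02} gave a test for super-stability in the roommates problem. Kamiyama~\cite{Kam25}, extending a result of Teo and Sethuraman~\cite{TS98}, proved that a roommates instance in a complete graph has a super-stable matching exactly when a certain linear system is feasible.

These results decide each instance, but they do not tell us how often the answer is positive. A key lemma of~\cite{Kam25} suggests that feasibility is fragile: in a feasible solution, no two edges of positive value are tied at a common vertex. This leads us to ask how many ties a typical instance can afford. The question has been studied experimentally (see, e.g., \cite{OM22}). Pittel~\cite{Pit19b} estimated expected numbers of stable matchings of several kinds when the preferences are random partial orders. We know of no earlier result that locates the threshold. Much more is known without ties~\cite{Knu76,Pit89,Pit92,Pit93}. In particular, the probability $P_n$ that a random roommates instance has a stable matching is $\Omega(n^{-1/2})$ by a theorem of Pittel~\cite{Pit93}, and it tends to zero by a theorem of Chin and Michelen~\cite{CM26}.

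In this paper, we find the threshold and the limiting probability at the threshold, for complete and uniformly random lists (see Section~\ref{sec:pre} for the formal statements). Suppose that consecutive entries are tied independently with probability $\lambda/\sqrt n$. In the roommates problem, a super-stable matching exists, and hence Kamiyama's system is feasible, with probability $(e^{-\lambda}+o(1))P_n$. In the marriage problem, the probability converges to a number $F(\lambda)$ that is defined by a random covering problem. Thus a fixed positive tie density is far too large.

The same laws hold when the agents give independent uniform scores on a scale with $q$ levels. In the marriage problem, a super-stable matching then exists with probability tending to one if and only if $q/n^{3/2}\to\infty$. In this model we also treat strong stability, whose behavior is not monotone. A strongly stable marriage is likely to exist when $q$ is below $\sqrt{2n/\log n}$ or far above $n^{3/2}$, and unlikely to exist in between.

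Counting super-stable matchings does not give these results. At the threshold, the probability that a given stable matching survives the ties is typically a constant, but the survival of different stable matchings is strongly correlated. We therefore have to control all the stable matchings of the strict instance at once. Our estimates use Knuth's integral formula~\cite{Knu76} and Pittel's method of integrating over the sums of the variables. They include a version of Pittel's law of hyperbola~\cite{Pit92}, which says that the product of the costs of the two sides is almost the same in all stable matchings. Related integrals for pairs of matchings, for rotations and for stable partitions appear in~\cite{LP09,PSV07,Pit19a}. The additional step is to notice that both costs are modular functions on the lattice of stable matchings, so that the law of hyperbola forces the lattice to be close to a chain (Lemma~\ref{lem:lattice}). In the marriage problem, each relevant tie then removes an interval of this chain, and we arrive at a covering problem of the kind studied by Shepp~\cite{She72}. In the roommates problem, the chain collapses to a point. The proofs are probabilistic and do not use the linear system.

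\section{Preliminaries}\label{sec:pre}

We write $[z]$ for $\{1,\dots,z\}$, and logarithms are natural. We consider two settings. In the \emph{roommates setting}, $G=(V,E)$ is the complete graph on $n$ agents, where $n$ is even. In the \emph{marriage setting}, $G$ is the complete bipartite graph on $n$ men and $n$ women. Each agent $v$ has a total preorder $\succsim_v$ on its neighbors, and $\sim_v$ denotes indifference. A \emph{matching} always means a perfect matching, and $\mu(v)$ is the partner of $v$ in a matching $\mu$.

\begin{definition}
An edge $\{v,w\}\notin\mu$ \emph{weakly blocks} $\mu$ if $w\succsim_v\mu(v)$ and $v\succsim_w\mu(w)$. The matching $\mu$ is \emph{super-stable} if it has no weakly blocking edge. It is \emph{strongly stable} if every weakly blocking edge $\{v,w\}$ satisfies $w\sim_v\mu(v)$ and $v\sim_w\mu(w)$.
\end{definition}

A random instance is generated as follows. Each agent $v$ draws a uniformly random strict list of its neighbors and a random set $T_v$ of positions. All the lists and sets are independent. For each $i\in T_v$, the $i$th and $(i+1)$st entries of the list are tied.

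\begin{definition}\label{def:int}
The ties have \emph{intensity} $\lambda\in[0,\infty]$ if $\sqrt n\Pr[i\in T_v]\to\lambda$, uniformly in $v$ and in the positions $i$ other than the last. If $\lambda<\infty$, we also require that $\Pr[J\subseteq T_v]=O(n^{-|J|/2})$ uniformly for $|J|\le3$.
\end{definition}

There are two main examples. In the model of Gent and Prosser~\cite{GP02}, each position is in $T_v$ independently with probability $t$, and $\lambda=\lim t\sqrt n$. In the \emph{score model}, each agent $v$ gives each neighbor $w$ an independent uniform score $s_{vw}\in[q]$, and smaller scores are better. Lemma~\ref{lem:score} shows that in this case $\lambda=\lim n^{3/2}/(2q)$.

Let $P_n$ be the probability that the strict lists admit a stable matching in the roommates setting.

\begin{theorem}\label{thm:room}
In the roommates setting with ties of intensity $\lambda\in[0,\infty]$, a super-stable matching exists with probability $(e^{-\lambda}+o(1))P_n$.
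\end{theorem}

Define a measure $\nu$ on the open intervals $(\alpha,\beta)$ with $0<\alpha<\beta$ by
\[
d\nu:=\Big(\frac{2}{\beta^3}+\frac{2\alpha}{\beta^2}\Big)\,d\alpha\,d\beta .
\]
For $\lambda<\infty$, let $F(\lambda)$ be the probability that the intervals of a Poisson process with intensity $\lambda\nu$ do not cover $(0,\infty)$. Define $F(\infty):=0$. Notice that $F(0)=1$.

\begin{theorem}\label{thm:mar}
In the marriage setting with ties of intensity $\lambda\in[0,\infty]$, the probability that a super-stable matching exists tends to $F(\lambda)$. For $0<\lambda<\infty$, we have $F(\lambda)<1$ and
\[
e^{-2\lambda}\le F(\lambda)\le 6\lambda K_1(2\lambda),
\]
where $K_1$ is the modified Bessel function of the second kind.
\end{theorem}

The upper bound is asymptotic to $3\sqrt{\pi\lambda}\,e^{-2\lambda}$ as $\lambda\to\infty$.

\begin{theorem}\label{thm:strong}
Consider the score model, and fix $\varepsilon\in(0,1)$. In (ii) and (iii), assume that $n^{3/2}/(2q)\to\lambda\in[0,\infty]$.
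\begin{description}
\item[(i)] In the marriage setting, if $q\le(1-\varepsilon)\sqrt{2n/\log n}$, then the probability that a strongly stable matching exists tends to $1$.
\item[(ii)] In the marriage setting, if $q\ge(1+\varepsilon)\sqrt{2n/\log n}$, then this probability tends to $F(\lambda)$.
\item[(iii)] In the roommates setting, if $q\ge4\sqrt n$, then this probability is $(e^{-\lambda}+o(1))P_n$.
\end{description}
\end{theorem}

\section{Auxiliary Lemmas}\label{sec:aux}

Throughout, $n$ is large. Define
\[
L:=\log^2n,\qquad \eta:=4L^2/\sqrt n .
\]
A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability, and \emph{with high probability} (w.h.p.) if its probability tends to one.

\begin{lemma}\label{lem:score}
If $n^{3/2}/(2q)\to\lambda$, then the ties of the score model have intensity $\lambda$.
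\end{lemma}
\begin{proof}
If equal scores are ordered at random, then the strict list is uniform and independent of $T_v$. First assume that $q\ge n^{5/4}$. For a list of length $\ell$, a pattern with classes of sizes $c_1,\dots,c_j$ has probability $\binom qj\ell!/(q^\ell c_1!\cdots c_j!)$. Merging two adjacent classes of sizes $c,c'$ multiplies this probability by
\[
\frac{j}{q-j+1}\binom{c+c'}{c}^{-1}\le\tau:=\frac{n}{2(q-n)} .
\]
Thus $\Pr[J\subseteq T_v]\le\tau^{|J|}$. Since $\tau=o(1)$, with probability $1-o(1)$ we have $j=(1-o(1))n$ and $i-1,i,i+1\notin T_v$. For such patterns, the factor for adding $i$ is $(1+o(1))n/(2q)$. Hence $\Pr[i\in T_v]=(1+o(1))n/(2q)$.

If $q<n^{5/4}$, split each score into $\lceil n^{5/4}/q\rceil$ equally likely subscores. This only removes ties, so the first case gives $\Pr[i\in T_v]=\Omega(n^{-1/4})$.
\end{proof}

We generate the strict lists from independent uniform \emph{values} $X_{vw}\in[0,1]$, where $v$ prefers smaller values. The array $X$ is independent of the sets $T_v$. Until the end of Section~\ref{sec:mar}, the words ``prefers'' and ``stable'' refer to the strict lists.

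A pair $(v,w)$ is \emph{marked} if the position of $w$ in the list of $v$ belongs to $T_v$. For a stable matching $\mu$, define $S(\mu)$ as the set of pairs $(v,\mu(v))$ such that the entry $w$ immediately after $\mu(v)$ in the list of $v$ exists and prefers $v$ to $\mu(w)$. We call $\mu$ \emph{clean} if no pair in $S(\mu)$ is marked. A marked pair in $S(\mu)$ gives a weakly blocking edge. Hence
\begin{equation}\label{eq:nec}
\text{every super-stable matching is stable and clean.}
\end{equation}
For a non-empty family $\mathcal F$ of stable matchings, define $S(\mathcal F):=\bigcap_{\mu\in\mathcal F}S(\mu)$. An agent $v$ contributes a pair to $S(\mathcal F)$ exactly when its partner is the same throughout $\mathcal F$ and the next entry $w$ of its list prefers $v$ to the best partner that $w$ has in $\mathcal F$.

We use two standard facts about integrals. First, Lebesgue measure on $\mathbb R_+^j$ is the product of the measure $a^{j-1}da/(j-1)!$ for the coordinate sum $a$ and the uniform distribution on the simplex for $x/a$. For $j=n$, the probability that some coordinate of $x/a$ exceeds $L/n$ is at most $n(1-L/n)^{n-1}$, which is negligible. We call this the \emph{simplex bound}. Second, if $\Gamma_j$ is a gamma variable with shape $j\in[1,n+1]$, then
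\begin{equation}\label{eq:gamma}
\Pr[|\Gamma_j-j|>n^{2/3}]\le e^{-\Omega(n^{1/3})},\qquad \Pr[\Gamma_j<j/2]\le e^{-0.19j}.
\end{equation}

Bounds of the following kind are used throughout the work of Pittel.

\begin{lemma}\label{lem:prod}
Let $x,y\in[0,1]^n$ have coordinate sums $a,b$. Let $D\subseteq[n]^2$ be the union of the graphs of at most two permutations. Then $\prod_{(i,j)\notin D}(1-x_iy_j)\le e^{9/2-ab}$.
\end{lemma}
\begin{proof}
Define $\rho:=\|x\|_2\|y\|_2$. Then $\sum_{(i,j)\in D}x_iy_j\le2\rho$. Since $\log(1-z)\le-z-z^2/2$, the logarithm of the product is at most $-ab-\rho^2/2+3\rho\le-ab+9/2$.
\end{proof}

\begin{lemma}\label{lem:conc}
Suppose that the edges of $G$ carry independent random variables. Let $Z=\sum_vI_v$, where the indicator $I_v$ depends only on the edges at $v$. If $\Ex Z\le n^{0.51}$, then $\Pr[|Z-\Ex Z|>n^{1/3}]\le\exp(-n^{1/8})$.
\end{lemma}
\begin{proof}
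Each variable influences at most two indicators. Thus Finner's inequality~\cite{Fin92} gives, for $|\theta|\le1/2$,
\[
\Ex e^{\theta Z}\le\prod_v(\Ex e^{2\theta I_v})^{1/2}\le\exp\big((\theta+2\theta^2)\Ex Z\big).
\]
Apply Markov's inequality with $\theta=\pm n^{-1/5}$.
\end{proof}

\begin{lemma}\label{lem:next}
Fix an agent $v$, a non-empty set $W$ of its neighbors, a number $x\in[0,1)$, and numbers $y_w,z_w\in[0,1]$ for $w\in W$. Suppose that the points $(X_{vw},X_{wv})$, $w\in W$, are independent and uniform on $[0,1]^2\setminus([0,x)\times[0,y_w))$. Let $w^*\in W$ have the least value $X_{vw}$ above $x$. Then
\[
(1-x)\,\frac{\sum_{w\in W} z_w}{|W|}\le\Pr[w^*\text{ exists and }X_{w^*v}<z_{w^*}]\le\frac1{1-x}\,\frac{\sum_{w\in W} z_w}{|W|}.
\]
\end{lemma}
\begin{proof}
Define $U:=\{w\in W\mid X_{vw}>x\}$. The agents belong to $U$ independently, each with probability at least $1-x$. Given $U$, the points of its members are independent and uniform on $(x,1]\times[0,1]$. Hence the probability in question is
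\[
\sum_{w\in W}z_w\Pr[w\in U]\;\Ex\big[\,1/|U|\ \big|\ w\in U\big].
\]
The last factor is at least $1/|W|$. It is at most $1/((1-x)|W|)$, because $\Ex[1/(1+\mathrm{Bin}(j-1,p))]\le1/(jp)$.
\end{proof}

A function $a$ on a lattice is \emph{modular} if $a(\pi\wedge\pi')+a(\pi\vee\pi')=a(\pi)+a(\pi')$ for all $\pi,\pi'$.

\begin{lemma}\label{lem:lattice}
Let $a,b$ be positive modular functions on a lattice. Assume that $a$ is non-decreasing and that $ab=n+O(n^{2/3})$ uniformly. Then every non-empty family $\mathcal F$ of at most $n$ elements satisfies
\[
a\Big(\bigwedge\mathcal F\Big)=(1-O(n^{-1/7}))\min_{\mathcal F}a,\qquad
a\Big(\bigvee\mathcal F\Big)=(1+O(n^{-1/7}))\max_{\mathcal F}a.
\]
\end{lemma}
\begin{proof}
Take two elements on which $a$ has the values $\alpha\le\beta$. On their meet and join, $a$ has the values $\alpha-d$ and $\beta+d$ for some $d\ge0$. The modularity of $b$ gives
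\[
\frac1{\alpha-d}+\frac1{\beta+d}\le(1+\delta)\Big(\frac1\alpha+\frac1\beta\Big),\qquad\delta=O(n^{-1/3}).
\]
This says that $\alpha\beta\le(1+\delta)(\alpha-d)(\beta+d)$, and so $d(\beta-\alpha+d)\le\delta\alpha\beta$. If $\beta\le2\alpha$, then $d\le\sqrt{2\delta}\,\alpha$. Otherwise, $d\le2\delta\alpha$. In both cases, $d=O(n^{-1/6})\alpha$. Now compute the meet and the join of $\mathcal F$ along a binary tree of depth $\lceil\log_2n\rceil$.
\end{proof}

The next lemma is an approximate converse of \eqref{eq:nec}.

\begin{lemma}\label{lem:clean}
Assume that $\lambda<\infty$. W.o.p., $X$ has the following property. Uniformly over the stable matchings $\mu$ with $X_{v\mu(v)}\le\eta$ for all $v$,
\[
\Pr[\mu\text{ is clean but not super-stable}\mid X]=o(1).
\]
\end{lemma}
\begin{proof}
W.o.p., every list contains at least two values in $(\eta,2\eta]$. Call $v$ \emph{special} if there is a neighbor $w$ with $X_{vw},X_{wv}\le\eta$ such that one of the two entries $w'$ after $w$ in the list of $v$ satisfies $X_{w'v}\le2\eta$. An agent is special with probability at most $4n\eta^3$. By Lemma~\ref{lem:conc}, w.o.p.\ there are at most $n^{2/3}$ special agents. Fix $X$ with these two properties, and fix $\mu$.

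With probability $1-O(n^{-1/2})$, no set $T_v$ contains three consecutive positions starting at that of $\mu(v)$. Assume this, and assume that $\mu$ is clean and that $\{v,w\}$ weakly blocks $\mu$. Since $\mu$ is stable, we may assume that $w$ comes after $\mu(v)$ in the list of $v$. Then $w$ is one of the next two entries. Similarly, $v$ comes before $\mu(w)$ in the list of $w$ or is one of the next two entries. Thus $X_{wv}\le2\eta$, and $v$ is special.

If $w$ is the second entry after $\mu(v)$, then $T_v$ contains two prescribed positions. If $w$ is the first entry, then $(v,\mu(v))$ is marked. Since $\mu$ is clean, $w$ does not prefer $v$ to $\mu(w)$, and so $(w,\mu(w))$ is also marked. For a given $v$, each case has probability $O(1/n)$. The sum over the special agents is $o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:room}}\label{sec:room}

In this section, we work in the roommates setting. For a matching $\mu$, define $x_v:=X_{v\mu(v)}$ and $a:=\sum_vx_v$.

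\begin{lemma}\label{lem:room1}
W.o.p., every stable matching satisfies $|a^2-n|\le2n^{2/3}$ and $\max_vx_v\le\eta$.
\end{lemma}
\begin{proof}
Given $x$, the matching $\mu$ is stable with probability $\prod_{\{v,w\}\notin\mu}(1-x_vx_w)$. Lemma~\ref{lem:prod}, applied to the square of this product, bounds it by $e^{9/4-a^2/2}$. Thus the expected number of stable matchings is at most
\[
e^{9/4}\,\frac{(n-1)!!}{(n-1)!}\int_0^\infty a^{n-1}e^{-a^2/2}\,da=e^{9/4}.
\]
Under the normalized integrand, $a^2/2$ has the law of $\Gamma_{n/2}$. By \eqref{eq:gamma} and the simplex bound, the vectors $x$ that violate the statement make a negligible contribution.
\end{proof}

To compare all the stable matchings at once, we pass to the bipartite double cover of $G$. A perfect matching of the double cover is a permutation $\pi$ of $V$ without fixed points. Define
\[
x_v:=X_{v\pi(v)},\qquad y_v:=X_{v\pi^{-1}(v)},\qquad a:=\sum_vx_v,\qquad b:=\sum_vy_v .
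\]
We call $\pi$ \emph{stable} if no ordered pair $(v,w)$ satisfies $X_{vw}<x_v$ and $X_{wv}<y_w$. The stable matchings in $G$ are the stable involutions. By the lattice theorem for stable marriages~\cite{Knu76,GI89}, the stable permutations form a lattice when there are any. The meet takes the coordinatewise minimum of $x$ and maximum of $y$, and the join does the opposite. In particular, $a$ and $b$ are modular.

Almost surely, $x_v=y_v$ holds exactly when $v$ lies in a cycle of length two. Let $k$ be the number of agents in longer cycles. Define $S(\pi)$ as the set of pairs $(v,\pi(v))$ such that $x_v=y_v$ and the entry $w$ after $\pi(v)$ in the list of $v$ satisfies $X_{wv}<x_w$. For an involution, this agrees with the earlier definition.

\begin{lemma}\label{lem:room2}
W.o.p., every stable permutation with $x_v\le y_v\le\eta$ for all $v$ satisfies
\[
a^2=n-k+O(n^{2/3}),\qquad ab=n+O(n^{2/3}),\qquad |S(\pi)|=(n-k)a/n+O(n^{1/3}).
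\]
\end{lemma}
\begin{proof}
W.o.p., some agent has no value below $n^{-2}$. So we may restrict attention to $a\ge n^{-2}$. For a given $k$, the number of permutations is at most $\binom nk k!\,(n-k-1)!!=n!/(n-k)!!$.

Fix $\pi$, and condition on the $n+k$ values on its edges. We use as coordinates the $n$ numbers $x_v$ and the $k$ non-zero differences $y_v-x_v$. The sum of the differences is $u:=b-a$. For each other edge $\{v,w\}$, stability requires $(X_{vw},X_{wv})$ to avoid the set
\[
\big([0,x_v)\times[0,y_w)\big)\cup\big([0,y_v)\times[0,x_w)\big),
\]
whose area is $x_vy_w+y_vx_w-x_vx_w$. These areas add up to
\[
ab-a^2/2-O(n\eta^2)=a^2/2+au-O(L^4).
\]
Integrating $e^{-au}$ over the differences gives $a^{-k}$. Under this integrand, $au$ has the law of $\Gamma_k$ (and $u=0$ if $k=0$). Since $a^{-2}\le n^4$, the expected number of stable permutations under consideration is at most
\[
e^{O(L^4)}\,\frac{n!}{(n-k)!!}\,\frac{n^4}{(n-1)!}\int_0^\infty a^{n-k+1}e^{-a^2/2}\,da=n^5e^{O(L^4)}.
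\]
Under the last integrand, $a^2/2$ has the law of $\Gamma_{(n-k)/2+1}$. The first bound in \eqref{eq:gamma} outweighs the factor $e^{O(L^4)}$. Since $ab=a^2+au$, the first two statements follow.

Now condition also on the stability of $\pi$. The other edges remain independent. If $x_v=y_v$, then the forbidden set for $\{v,w\}$ is $[0,x_v)\times[0,y_w)$. Lemma~\ref{lem:next} with $z_w=x_w$ shows that the conditional expectation of $|S(\pi)|$ is $(n-k)a/n+O(L^4)$. This is at most $n^{0.51}$ because $a\le n\eta$. By Lemma~\ref{lem:conc}, the expected number of permutations that violate the third statement is at most $\exp(O(L^4)-n^{1/8})$.
\end{proof}

\begin{lemma}\label{lem:room3}
Let $\mathcal F$ be the family of all stable matchings. W.o.p., if $\mathcal F\ne\emptyset$, then all but $O(n^{6/7})$ agents have only one stable partner, $|S(\mathcal F)|=(1+o(1))\sqrt n$, and $|S(\mu)|=(1+o(1))\sqrt n$ for every $\mu\in\mathcal F$.
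\end{lemma}
\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:room1} and~\ref{lem:room2}. The statement about $S(\mu)$ is the case $k=0$.

Fix $\mu_0\in\mathcal F$. Let $\mathcal L$ be the sublattice of stable permutations $\pi\le\mu_0$ with $\max_vy_v\le\eta$. Its elements satisfy $x_v\le X_{v\mu_0(v)}\le y_v$, so Lemma~\ref{lem:room2} applies to them. For $\mu\in\mathcal F$, the permutation $\mu\wedge\mu_0$ belongs to $\mathcal L$, and it satisfies
\[
a+b=a(\mu)+a(\mu_0)=2\sqrt n+O(n^{1/6}),\qquad ab=n+O(n^{2/3}).
\]
Thus $(b-a)^2=O(n^{2/3})$, and $a(\mu\wedge\mu_0)=\sqrt n+O(n^{1/3})$.

Define $\pi^*:=\bigwedge\mathcal F$. It is the meet of at most $n$ permutations $\mu\wedge\mu_0$, one for the best stable partner of each agent. Lemma~\ref{lem:lattice} gives $a(\pi^*)=(1+O(n^{-1/7}))\sqrt n$. Hence Lemma~\ref{lem:room2} gives $k=O(n^{6/7})$ and $|S(\pi^*)|=(1+o(1))\sqrt n$. For $\pi^*$, the numbers $x_v$ and $y_v$ are the values of the best and the worst stable partner of $v$. Therefore $k$ counts the agents with several stable partners, and $S(\pi^*)=S(\mathcal F)$.
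\end{proof}

We can now prove Theorem~\ref{thm:room}. Since $P_n=\Omega(n^{-1/2})$ by~\cite{Pit93}, negligible events have probability $o(P_n)$. Fix $X$ such that $\mathcal F\neq\emptyset$ and the conclusions of the preceding lemmas hold, and fix $\mu_0\in\mathcal F$. Each of $S(\mathcal F)$ and $S(\mu_0)$ consists of $(1+o(1))\sqrt n$ pairs that belong to distinct agents. So each of them is free of marks with probability $e^{-\lambda}+o(1)$. By \eqref{eq:nec}, the estimate for $S(\mathcal F)$ is an upper bound on the conditional probability that a super-stable matching exists. If $\lambda<\infty$, then the estimate for $S(\mu_0)$ and Lemma~\ref{lem:clean} give the same lower bound. This proves the theorem.

\section{Proof of Theorem~\ref{thm:mar}}\label{sec:mar}

In this section, we work in the marriage setting. For a matching $\mu$, define $x_m:=X_{m\mu(m)}$ for each man $m$, and $y_w:=X_{w\mu(w)}$ for each woman $w$. Let $a,b$ be the coordinate sums of $x,y$. The \emph{level} of $\mu$ is $r:=a/\sqrt n$. Primed symbols refer to a second matching $\mu'$. We write $\mu\le\mu'$ if $x\le x'$ and $y\ge y'$. The stable matchings form a lattice under this order, and $a,b$ are modular on it.

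We call $\mu$ \emph{typical} if
\[
|ab-n|\le n^{2/3},\qquad \max_mx_m\le La/n,\qquad \max_wy_w\le Lb/n .
\]
A typical matching satisfies $a,b\in[1/2,n]$. If its level is in $[1/(2L),2L]$, then all the coordinates of $x$ and $y$ are at most $\eta$. The following lemma is a form of Pittel's law of hyperbola~\cite{Pit92}.

\begin{lemma}\label{lem:mar1}
The expected number of stable matchings is $O(n\log n)$, and w.o.p.\ all of them are typical.
\end{lemma}
\begin{proof}
Given $x,y$, the matching $\mu$ is stable with probability $\prod_{\{m,w\}\notin\mu}(1-x_my_w)\le e^{9/2-ab}$. With $z=ab$, the expected number is at most
\begin{equation}\label{eq:one}
e^{9/2}\,n!\int_0^n\!\!\int_0^n\frac{(ab)^{n-1}e^{-ab}}{((n-1)!)^2}\,da\,db
=e^{9/2}\,n\int_0^{n^2}\frac{z^{n-1}e^{-z}}{(n-1)!}\int_{z/n}^n\frac{da}{a}\,dz .
\end{equation}
The inner integral has second moment $O(\log^2n)$ under the law of $\Gamma_n$. The two statements follow from the Cauchy--Schwarz inequality, \eqref{eq:gamma} and the simplex bound.
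\end{proof}

For a pair $\mu\le\mu'$, let $k$ be the number of men whose partners differ. Define $u:=a'-a$ and $u':=b-b'$.

\begin{lemma}\label{lem:int}
Fix $k$ and a measurable set $I\subseteq\mathbb R_+$. For each ordered pair of matchings in which exactly $k$ men change partners, integrate $e^{-ab'-ub'-au'}$ over those values on the edges of $\mu\cup\mu'$ for which $\mu\le\mu'$, both matchings are typical, and $ab'\in I$. The sum of these integrals is at most $4n^2\log(2n)\Pr[\Gamma_{n-k+1}\in I]$.
\end{lemma}
\begin{proof}
There are at most $(n!)^2/(n-k)!$ pairs. We use as coordinates $x$, $y'$, the $k$ non-zero differences $x'_m-x_m$, and the $k$ non-zero differences $y_w-y'_w$. Integration over the differences gives $(ab')^{-k}$. With $z=ab'$, what remains is at most the integral of
\[
\frac{z^{n-k-1}e^{-z}}{((n-1)!)^2}\,dz\,\frac{da}a
\]
over $a\in[1/2,n]$ and $z\in I\cap[1/4,\infty)$. The lemma follows from $z^{-1}\le4$.
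\end{proof}

For $r\le r'$, define
\[
\varphi(r,r'):=\frac{r}{r'^2}+\frac{r^2}{r'} .
\]
Direct integration shows that $\varphi(r,r')$ is the $\nu$-measure of the set of intervals that contain $[r,r']$.

\begin{lemma}\label{lem:family}
W.o.p., the following holds uniformly over all non-empty families $\mathcal F$ of stable matchings with levels in $[1/L,L]$. If $r$ and $r'$ are the least and the greatest level in $\mathcal F$, then the members of $\mathcal F$ have $(1+o(1))nr/r'$ edges in common, and
\[
|S(\mathcal F)|=(1+o(1))\sqrt n\,\varphi(r,r').
\]
\end{lemma}
\begin{proof}
The meet and the join of $\mathcal F$ give each agent its best and its worst partner in $\mathcal F$. So replacing $\mathcal F$ by these two matchings changes neither the common edges nor $S(\mathcal F)$. Each of the two is attained by a subfamily of at most $n$ members. By Lemmas~\ref{lem:lattice} and~\ref{lem:mar1}, their levels are $(1+o(1))r$ and $(1+o(1))r'$. Thus it suffices to treat pairs $\mu\le\mu'$ of typical stable matchings with levels $r,r'\in[1/(2L),2L]$.

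Condition on the values on $\mu\cup\mu'$. Both matchings are stable exactly when, for every other edge $\{m,w\}$, the point $(X_{mw},X_{wm})$ avoids
\[
\big([0,x_m)\times[0,y_w)\big)\cup\big([0,x'_m)\times[0,y'_w)\big).
\]
This set has area $x_my_w+(x'_m-x_m)y'_w$. The areas add up to $ab'+ub'+au'-O(n\eta^2)$. By Lemma~\ref{lem:int}, the expected number of such stable pairs is at most $e^{O(L^4)}$. By the same lemma and \eqref{eq:gamma}, w.o.p.\ all of them satisfy $n-k=ab'+O(n^{2/3})$. Since $ab'=(r/r')a'b'$ and $\mu'$ is typical, we obtain $n-k=(1+o(1))nr/r'$.

Now condition also on the stability of both matchings. For a man $m$ with the same partner in both, the forbidden sets are $[0,x_m)\times[0,y_w)$. By Lemma~\ref{lem:next} with $z_w=y'_w$, he contributes to $S(\mu)\cap S(\mu')$ with probability $(1+o(1))b'/n$. Symmetrically, a woman with the same partner in both contributes with probability $(1+o(1))a/n$. For the pairs that satisfy the above estimate of $n-k$, the conditional expectation of $|S(\mu)\cap S(\mu')|$ is therefore
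\[
(1+o(1))\,\frac{r}{r'}\,(b'+a)=(1+o(1))\sqrt n\,\varphi(r,r').
\]
This is $\sqrt n$ up to a polylogarithmic factor. The failure probability in Lemma~\ref{lem:conc} outweighs the expected number of pairs, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:out}
W.o.p., every stable matching $\mu$ with level outside $[1/L,L]$ satisfies $|S(\mu)|\ge L\sqrt n/8$.
\end{lemma}
\begin{proof}
We may assume that $\mu$ is typical. Then $\max\{a,b\}\ge L\sqrt n/2$, and by symmetry we assume that $a\ge L\sqrt n/2$. This gives $\max_wy_w=o(1)$. Condition on $x,y$ and on the stability of $\mu$. By Lemma~\ref{lem:next}, each woman contributes to $S(\mu)$ with probability at least $a/(2n)$, and these events are independent. So $|S(\mu)|<a/4$ has probability at most $e^{-a/16}$. Now use the first statement of Lemma~\ref{lem:mar1}.
\end{proof}

\begin{lemma}\label{lem:gap}
For fixed $0<\alpha<\beta$, w.h.p.\ some stable matching has its level in $[\alpha,\beta]$.
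\end{lemma}
\begin{proof}
The expected total rank of the men in the man-optimal stable matching is $O(n\log n)$~\cite{Wil72}. Given all the lists, the value at rank $i$ has mean $i/(n+1)$. So this matching has $\Ex a=O(\log n)$, and w.h.p.\ its level is below $\alpha$. By symmetry and Lemma~\ref{lem:mar1}, w.h.p.\ the woman-optimal stable matching has level above $\beta$.

These two matchings are joined by a chain of stable matchings in which each step eliminates an exposed rotation~\cite{GI89}. In such a step from $\mu$ to $\mu'$, every man who moves goes to the first woman after $\mu(m)$ who prefers him to her partner in $\mu$. Together with the stability of $\mu$, this shows that
\begin{equation}\label{eq:rot}
\text{no edge $\{m,w\}\notin\mu\cup\mu'$ satisfies $X_{mw}<x'_m$ and $X_{wm}<y_w$.}
\end{equation}
If no level lies in $[\alpha,\beta]$, then some step has $r<\alpha$ and $r'>\beta$. For typical matchings with such levels, $u=\Omega(a')$ and $u'=\Omega(b)$, and hence $uu'=\Omega(n)$. Given the values on $\mu\cup\mu'$, Lemma~\ref{lem:prod} bounds the probability of \eqref{eq:rot} by
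\[
e^{9/2-a'b}=e^{9/2-uu'}\,e^{-ab'-ub'-au'}.
\]
By Lemma~\ref{lem:int}, the expected number of such pairs is $e^{-\Omega(n)}$.
\end{proof}

For $\lambda<\infty$, let $\Pi$ be the Poisson process with intensity $\lambda\nu$. We say that a compact interval $I\subseteq(0,\infty)$, possibly a single point, \emph{survives} if no single interval of $\Pi$ contains it.

\begin{lemma}\label{lem:poisson}
Assume that $\lambda<\infty$, and fix compact intervals $I_1,\dots,I_j\subseteq(0,\infty)$. For each $i$, let $\mathcal F_i$ be a family of stable matchings, determined by $X$, whose least and greatest levels converge in probability to the endpoints of $I_i$. Then
\[
\Pr[\text{some $S(\mathcal F_i)$ has no marked pair}]\to\Pr[\text{some $I_i$ survives}].
\]
\end{lemma}
\begin{proof}
Let $C_i$ be the set of open intervals that contain $I_i$. For every non-empty $J\subseteq[j]$, Lemma~\ref{lem:family} applied to $\bigcup_{i\in J}\mathcal F_i$ gives
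\[
n^{-1/2}\Big|\bigcap_{i\in J}S(\mathcal F_i)\Big|\to\nu\Big(\bigcap_{i\in J}C_i\Big)\quad\text{in probability.}
\]
By inclusion--exclusion, the same holds for the corresponding atoms of the two Venn diagrams. Given $X$, the marks of distinct agents are independent. Only $O(\sqrt n)$ agents have pairs in $\bigcup_iS(\mathcal F_i)$. Each of them has at most $j$ such pairs, and two of these are marked with probability $O(1/n)$. Hence the numbers of marked pairs in the atoms converge to independent Poisson variables, whose means are $\lambda$ times the $\nu$-measures of the atoms.
\end{proof}

We can now prove Theorem~\ref{thm:mar}.

\paragraph{Lower bound.}
Assume that $\lambda<\infty$. For positive rational numbers $\rho_1,\dots,\rho_j$, let $\mu_i$ be the stable matching whose level is closest to $\rho_i$. By Lemmas~\ref{lem:gap}, \ref{lem:poisson} and~\ref{lem:clean}, the probability that some $\mu_i$ is super-stable tends to the probability that some $\rho_i$ is uncovered by $\Pi$. Almost surely, each compact subset of $(0,\infty)$ meets finitely many intervals of $\Pi$, and all the endpoints are distinct. So if some point is uncovered, then some rational point is uncovered. Letting the numbers $\rho_i$ exhaust the positive rationals, we see that the lower limit is at least $F(\lambda)$.

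\paragraph{Upper bound.}
Assume that $\lambda>0$. Let $t$ be the least of the probabilities $\Pr[i\in T_v]$ in Definition~\ref{def:int}, so that $t\sqrt n\to\lambda$. Given $X$, a set $S(\mathcal F)$ is free of marks with probability at most $e^{-t|S(\mathcal F)|}$. By \eqref{eq:nec}, it suffices to bound the probability that a clean stable matching exists.

W.h.p., there are at most $n^2$ stable matchings. By Lemma~\ref{lem:out}, the probability that one with level outside $[1/L,L]$ is clean is at most $n^2e^{-t\sqrt nL/8}+o(1)=o(1)$.

Group the remaining stable matchings according to the interval $[2^i,2^{i+1}]$, $i\in\mathbb Z$, that contains the level. For $r\le r'$ in this interval, we have $\varphi(r,r')\ge2^{|i|-2}$. By Lemma~\ref{lem:family}, the probability that some group with $|i|\ge R$ contains a clean matching is at most
\begin{equation}\label{eq:tail}
\sum_{|i|\ge R}\exp\big(-t\sqrt n\,2^{|i|-3}\big)+o(1).
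\end{equation}
If $\lambda=\infty$, then we take $R=0$ and are done.

If $\lambda<\infty$, then \eqref{eq:tail} is arbitrarily small for a large fixed $R$. Divide $[2^{-R},2^R]$ into closed intervals $I_1,\dots,I_j$ of equal length, and let $\mathcal F_i$ consist of the stable matchings with level in $I_i$. If a member of $\mathcal F_i$ is clean, then $S(\mathcal F_i)$ has no marked pair. By Lemmas~\ref{lem:gap} and~\ref{lem:poisson}, the probability that this happens for some $i$ is at most $\Pr[\text{some $I_i$ survives}]+o(1)$. If $\Pi$ covers $(0,\infty)$, then by the Lebesgue number lemma no $I_i$ survives once $j$ is large. Letting $j\to\infty$ and then $R\to\infty$, we see that the upper limit is at most $F(\lambda)$.

\paragraph{Estimates for $F$.}
Assume that $0<\lambda<\infty$. The point $1$ is uncovered with probability $e^{-\lambda\varphi(1,1)}=e^{-2\lambda}$. The left endpoints of $\Pi$ have intensity $\lambda(\alpha^{-2}+2)\,d\alpha$. If a point is uncovered, then so is the first left endpoint at or after it. Thus $F(\lambda)$ is at most the expected number of uncovered left endpoints, which is
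\[
\int_0^\infty\lambda(\alpha^{-2}+2)e^{-\lambda(\alpha+1/\alpha)}\,d\alpha=6\lambda K_1(2\lambda).
\]
Finally, the events that the intervals $[2^i,2^{i+1}]$ do not survive are increasing in $\Pi$. The Harris inequality gives $1-F(\lambda)\ge\prod_{i\in\mathbb Z}(1-\exp(-\lambda2^{|i|-2}))>0$. This proves the theorem.

\section{Proof of Theorem~\ref{thm:strong}}

In this section, we work in the score model. We prove one lemma for each of three ranges of $q$. By passing to subsequences, we may always assume that $q$ stays in one range.

\begin{lemma}\label{lem:large}
Assume that $q\ge4\sqrt n$. The probability that there is a strongly stable matching but no super-stable matching is $o(1)$ in the marriage setting and $o(n^{-1/2})$ in the roommates setting.
\end{lemma}
\begin{proof}
In this proof, we generate the scores as $s_{vw}=\lceil qX_{vw}\rceil$, and we define $x,y,a,b$ from $X$ as before. Define
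\[
\kappa:=q^{-2},\qquad\Lambda:=n^{3/2}/q,\qquad h:=n/(2q)=\Lambda/(2\sqrt n).
\]
Then $\kappa n^2\le\Lambda/4\le n/16$. For a matching $\mu$, define $\xi_v:=s_{v\mu(v)}/q$. Given $\xi$, the probability that $\mu$ is strongly stable is
\[
\prod_{\{v,w\}\notin\mu}(1+\kappa-\xi_v\xi_w)\le e^{\kappa|E|}\prod_{\{v,w\}\notin\mu}\Big(1-\frac{\xi_v\xi_w}{1+\kappa}\Big).
\]
We apply Lemma~\ref{lem:prod} to the last product.

In the marriage setting, the product of the sums of $\xi$ over the two sides equals $\Ex[(a+h)(b+h)\mid\xi]$. By Jensen's inequality, the above probability is at most
\[
O(e^{\kappa n^2})\;\Ex\Big[\exp\Big(-\frac{ab+h(a+b)}{1+\kappa}\Big)\Bigm|\xi\Big].
\]
We integrate as in \eqref{eq:one} and use $(1+\kappa)^n=O(1)$. The expected number of strongly stable matchings is at most
\begin{equation}\label{eq:sm}
O(ne^{\kappa n^2})\;\Ex\int e^{-h(a+b)/(1+\kappa)}\,\frac{da}a,\qquad\text{where }ab=(1+\kappa)\Gamma_n\text{ and }a,b\le n .
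\end{equation}
In the roommates setting, $(\sum_v\xi_v)^2=\Ex[(a+h)^2\mid\xi]-n/(12q^2)$. The same argument, with the integral of Lemma~\ref{lem:room1}, gives the bound
\begin{equation}\label{eq:sr}
O(e^{\kappa n^2/2})\;\Ex\,e^{-ha/(1+\kappa)},\qquad\text{where }a^2=2(1+\kappa)\Gamma_{n/2}.
\end{equation}
If we count only the matchings whose vector $\xi$ has a given property, then both bounds hold with the indicator of this property inserted. Here $x/a$ and $y/b$ are uniform on the simplex.

Assume that $\Lambda\ge L$. If the gamma variable is at least half of its mean, then the exponential weight is at most $e^{-0.7\Lambda}$ in \eqref{eq:sm} and at most $e^{-0.35\Lambda}$ in \eqref{eq:sr}. By \eqref{eq:gamma} and the Cauchy--Schwarz inequality, the two bounds are at most
\[
O(n\log n)\big(e^{-0.45\Lambda}+e^{n/16-0.095n}\big)\quad\text{and}\quad O\big(e^{-0.225\Lambda}+e^{n/32-0.095n}\big).
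\]
Both are negligible, so w.o.p.\ there is no strongly stable matching.

Assume that $\Lambda<L$, so that $e^{\kappa n^2}=O(1)$. In the marriage setting, we may also assume that $\Lambda\ge1/L$, since otherwise Theorem~\ref{thm:mar} gives a super-stable matching w.h.p. The part of \eqref{eq:sm} with $a+b>L^2\sqrt n$ is then negligible, because $h(a+b)\ge L/2$ there. The part of \eqref{eq:sr} with $a>2\sqrt n$ is negligible by \eqref{eq:gamma}. By the simplex bound, in both settings, w.o.p.\ every strongly stable matching has $\max_v\xi_v\le2L^3/\sqrt n$.

Suppose that such a matching is not super-stable. Then there are four distinct agents $v,w,v',w'$ such that $s_{vw}=s_{vv'}$, $s_{wv}=s_{ww'}$, and the four scores on $\{v,v'\}$ and $\{w,w'\}$ are at most $2qL^3/\sqrt n$. The expected number of these quadruples is
\[
O(n^4)\,(2L^3/\sqrt n)^4\,q^{-2}=O(L^{14}/n)=o(n^{-1/2}).\qedhere
\]
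\end{proof}

The other two lemmas concern the marriage setting. Define $d:=n/q^2$. The constant $1/2$ below comes from pairs of vertices of degree one with a common neighbor, as it does for perfect matchings in random graphs without isolated vertices~\cite{BF85}.

\begin{lemma}\label{lem:middle}
Fix $\gamma>0$. If $1/16\le d\le(1/2-\gamma)\log n$, then w.h.p.\ there is no strongly stable matching.
\end{lemma}
\begin{proof}
If $s_{wv}=1$, then every strongly stable matching $\mu$ satisfies $s_{v\mu(v)}\le s_{vw}$. Reveal the scores on the edges of $\lceil n/2\rceil$ men. For each woman $w$, let $\beta_w$ be the least score $s_{wm}$ over the revealed men $m$ with $s_{mw}=1$. If there is no such man, define $\beta_w:=q$. Then $s_{w\mu(w)}\le\beta_w$ for every strongly stable $\mu$.

The numbers $\beta_w$ are independent, and $\Pr[\beta_w>j]\le e^{-dj/2}$. Thus $\Ex\beta_w\le1+2/d$, and the variance of $\beta_w$ is $O(1)$. By Chebyshev's inequality, w.h.p.\ $\sum_w\beta_w/q^2\le d+3$. We condition on revealed scores with this property.

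Let $m$ be one of the other men. Call $w$ a \emph{candidate} for $m$ if $s_{mw}=1$ and $s_{wm}\le\beta_w$. We say that $m$ \emph{needs} $w$ if $s_{mw}=s_{wm}=1$ and $m$ has no other candidate. In this case, a strongly stable matching gives $m$ a partner of score $1$. This partner is a candidate, and so it is $w$. For each $w$, the probability that $m$ needs $w$ is
\[
q^{-2}\prod_{w'\ne w}(1-\beta_{w'}/q^2)\ge de^{-d-4}/n .
\]
These events are disjoint for distinct women and independent for distinct men. After thinning them, each unrevealed man independently needs a uniformly random woman with probability $de^{-d-4}=\Omega(n^{-1/2+\gamma})$. So w.h.p.\ there are $\Omega(n^{1/2+\gamma})$ independent uniform choices among the $n$ women, and two of them coincide. Then no strongly stable matching exists.
\end{proof}

\begin{lemma}\label{lem:small}
Fix $\gamma\in(0,1)$. If $d\ge(1/2+\gamma)\log n$, then w.h.p.\ there is a strongly stable matching.
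\end{lemma}
\begin{proof}
Let $H$ be the graph of the edges on which both scores are $1$. Each edge is in $H$ independently with probability $d/n$. A perfect matching of $H$ is strongly stable, and w.h.p.\ one exists if $d\ge2\log n$~\cite{ER64}. So we assume that $d<2\log n$.

Call a vertex \emph{small} if its degree in $H$ is less than $100$. A vertex is small with probability at most $L^{O(1)}e^{-d}$. The expected number of paths of length at most four between distinct small vertices is at most $nL^{O(1)}e^{-2d}=o(1)$. Hence, w.h.p., there are at most $n^{(1-\gamma)/2}$ small vertices, they are at distance more than four from each other, and all the degrees are at most $L$.

Condition on such a graph $H$. Each edge outside $H$ independently takes each pair of scores other than $(1,1)$ with probability $1/(q^2-1)$. For each isolated vertex $v$, choose $f(v)$ uniformly among the non-isolated vertices $w$ with $s_{vw}=2$ and $s_{wv}=1$. There is no such $w$ with probability at most $2e^{-d}$, so w.h.p.\ all these choices can be made. The choices depend on disjoint sets of edges. Thus they are independent, and each is uniform on the non-isolated vertices of its side. By a union bound over $O(n^{1-\gamma})$ pairs, w.h.p.\ the following statements hold.
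\begin{itemize}
\item The small vertices and the vertices $f(v)$ are distinct and at distance more than four from each other in $H$.
\item No edge of $G$ between two isolated vertices has both scores at most $2$.
\end{itemize}

Match each isolated vertex $v$ to $f(v)$, and each other small vertex to one of its neighbors in $H$. These edges are disjoint. Let $H'$ be obtained from $H$ by removing their ends. Both sides of $H'$ have the same size $n'\ge n-\sqrt n$. Each vertex of $H'$ has lost at most one neighbor, so $H'$ has minimum degree at least $99$.

Suppose that $H'$ has no perfect matching. By Hall's theorem, there are sets $U,U'$ on opposite sides with $|U|=|U'|=j$ and $1\le j\le(n'+1)/2$, such that $U'$ contains all the neighbors of $U$ in $H'$. If $j\le n/d^2$, then $H$ has at least $99j$ edges between $U$ and $U'$. The unconditional expected number of such pairs of sets in $H$ is at most
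\[
2\sum_{1\le j\le n/d^2}\Big(\frac{en}j\Big)^{2j}\Big(\frac{ejd}{99n}\Big)^{99j}\le2\sum_{j\ge1}d^{-95j}=o(1).
\]
If $j>n/d^2$, then all the neighbors of $U$ in $H$ lie in a set of size $j+\lceil\sqrt n\rceil$. This size is at most $2j$ and at most $2n/3$. The expected number of such pairs of sets is at most $2\sum_{j\ge1}(ed^2)^{3j}e^{-jd/3}=o(1)$. Thus w.h.p.\ $H'$ has a perfect matching, and we obtain a matching $\mu$ in $G$.

In $\mu$, every isolated vertex gives its partner the score $2$, and every other vertex gives its partner the score $1$. Suppose that $\{v,w\}$ weakly blocks $\mu$ and that $v$ strictly prefers $w$ to $\mu(v)$. Then $v$ is isolated and $s_{vw}=1$. If $w$ is not isolated, then $s_{wv}=1$, and the edge is in $H$. If $w$ is isolated, then both scores are at most $2$. Both cases are impossible, so $\mu$ is strongly stable.
\end{proof}

Statement (i) of Theorem~\ref{thm:strong} follows from Lemma~\ref{lem:small} with $\gamma=\varepsilon$. If $(1+\varepsilon)\sqrt{2n/\log n}\le q\le4\sqrt n$, then $\lambda=\infty$, and (ii) follows from Lemma~\ref{lem:middle}. For $q\ge4\sqrt n$, recall that every super-stable matching is strongly stable and that $P_n=\Omega(n^{-1/2})$. Then (ii) and (iii) follow from Lemmas~\ref{lem:score} and~\ref{lem:large} together with Theorems~\ref{thm:mar} and~\ref{thm:room}. This proves the theorem.

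\end{document}
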